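# A Spectral Algorithm for Mixtures of Exchangeable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that classifies a sample from a mixture of $k$ distributions in $\mathbb R^n$ when each component, about its center, is invariant under permutations of the coordinates. The components may be unknown and all different, and their coordinates may be dependent. The required separation is a constant times the width of their one-dimensional projections. For spherical Gaussians, cubes and balls with unknown variances $\sigma_i^2$, it is $C\max\{\sigma_i,\sigma_j\}\sqrt{\log m}$, where $m$ is the sample size. This is optimal, and it removes the factor $k^{1/4}$ from the theorem of Vempala and Wang. The sample size is nearly linear in $n$.

## 1 Introduction

A sample from a mixture of $F_1,\dots,F_k$ is drawn by choosing $i$ with probability $w_i$ and then drawing from $F_i$. Given $m$ independent samples and a lower bound $w$ on the weights, we want to group the samples by component. The difficulty is governed by the separations $\|\mu_i-\mu_j\|$ between the centers.

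Vempala and Wang [22] solved this problem in polynomial time for spherical Gaussians with separation of order
$$\max\{\sigma_i,\sigma_j\}\big((k\log m)^{1/4}+(\log m)^{1/2}\big),$$
using about $n^3/w^2$ samples. Their method does not use the form of the density. It extends to well-concentrated *weakly isotropic* components, meaning those with covariance $\sigma_i^2\,\mathrm{Id}$, such as cubes and balls. Later polynomial-time algorithms reach logarithmic separation, but they need to know the law of the noise. This paper obtains the optimal separation without that knowledge.

### 1.1 Previous work

The first algorithms [3, 6] needed separation polynomial in $n$. Spectral projection [22] replaced $n$ by $k$, and was extended to general logconcave components in [1, 14]. Regev and Vijayaraghavan [20] showed that $\sqrt{\log k}$ is the threshold for estimating Gaussian centers from polynomially many samples.

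Higher moments allow separation $k^\beta$ in time $n^{\mathrm{poly}(1/\beta)}$, and logarithmic separation in quasi-polynomial time [10, 12, 16]. These methods cover unknown Poincaré components [16] and unknown subgaussian components [7].

The closest work is that of Li and Liu [17]. They achieve separation $(\log k)^{1/2+c}$ in polynomial time for Gaussians with identity covariance. They also achieve $(\log k)^{1+c}$ for translates of a single Poincaré distribution. For this they need separate samples from that distribution, and the largest separation must be polynomial in the smallest. Diakonikolas and Kane [8] reach $\sqrt{\log k}$ for identity-covariance Gaussians when all separations are comparable.

More recently, Do and Dao [11] gave polynomial-time density estimation for Gaussians with a common spherical covariance. Kalavasis, Kothari, Li and Zampetakis [13] learn translates of a known distribution whose characteristic function decays slowly. For components of unknown shape, and even for cubes of different unknown sizes, we know of no earlier polynomial-time guarantee at separation $k^{o(1)}$.

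### 1.2 Our results

**Definition 1.** The distribution of $X\in\mathbb R^n$ is *exchangeable about $\mu$* if permuting the coordinates of $X-\mu$ does not change its law. It has *width at most $\Lambda$*, for sample size $m$, if
$$\Pr\big(|v\cdot(X-\mu)|>\Lambda\big)\le m^{-2}\quad\text{for every unit vector }v.$$

Examples include all spherically symmetric laws, all laws with i.i.d. noise coordinates, and the uniform distributions on axis-parallel cubes, $\ell_p$ balls and standard simplices. More generally, the $n$ noise values may have any joint law, provided they are then shuffled.

Our main result, Theorem 4, applies to any mixture of exchangeable distributions of width at most $\Lambda$, with
$$m\ \ge\ n\left(\frac{2\ln(3n)}{w\delta}\right)^{C}.\tag{1}$$
In polynomial time, and with probability $1-\delta$, we locate the center of every sample point to within $O(\Lambda)$. So separation $O(\Lambda)$ suffices for exact classification. Nothing is assumed about the diameter of the set of centers, or about how their differences are spread over the coordinates.

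Theorem 5 treats exchangeable components that are also logconcave and weakly isotropic, with unknown and unequal variances. The separation is
$$C\max\{\sigma_i,\sigma_j\}\sqrt{\ln m}\tag{2}$$
for subgaussian components such as Gaussians, cubes and balls, and $C\max\{\sigma_i,\sigma_j\}\ln m$ in general.

Both orders are optimal, even when the parameters are known. Two Gaussians at distance $\sigma\sqrt{\ln m}$ overlap in mass $m^{-1/8-o(1)}$, so some points will be misclassified. The same happens for two products of Laplace distributions shifted by $c\sigma\ln m$ along an axis. Compared with [22], we improve the separation and the dependence on $n$. We pay with a larger polynomial in $1/w$ and $1/\delta$.

The main idea is to replace each coordinate $y_j$ by $u_j=e^{\mathrm i\xi y_j}$. In expectation, exchangeable noise multiplies every product $u_{j_1}\bar u_{l_1}\cdots u_{j_r}\bar u_{l_r}$ with distinct indices by the same scalar. This gives a high-order form of weak isotropy. We never estimate the scalar. We prove that it is positive and not too small, and this is enough for a spectral projection.

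We take two devices from [17]: testing the difference of two samples, and storing a subspace of tensors as a chain of small projections. Splitting the coordinates and embedding each one in a bounded range were used for product mixtures in [4, 5]. The map $e^{\mathrm i\xi y}$ is a random Fourier feature [19].

## 2 The Spectral Algorithm

We count arithmetic operations on real numbers, allowing elementary functions and eigendecompositions. Put
$$t=\Big\lceil t_0+\ln\frac{\ln(3n)}{w\delta}\Big\rceil,\qquad K=\lceil e^{C_0t}\rceil .$$
Thus $k$, $1/w$ and $\log_2 n$ are at most $e^t$.

The absolute constants are fixed in this order: $\gamma$ in Lemma 3, a large $C_0$, a small $\epsilon$, a large $t_0$, and finally $C$. Until Section 5.2, the constants in $O(\cdot)$ do not depend on $C_0,\epsilon,t_0$ or $C$. By (1), $m$ exceeds $n$ times any fixed power of $K$ that we need.

**Typical points.** A point $X=\mu_i+Z$ is *typical* for a set of unit vectors if $|v\cdot Z|\le\Lambda$ for each $v$ in the set. Write $Z_S$ for the restriction of $Z$ to a set $S$ of coordinates. Split $S$ into $\lceil |S|/t\rceil$ pieces of size at most $t$, and take a $\frac12$-net of size at most $5^t$ on the unit sphere of each piece. Typicality for these nets gives
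$$\|Z_S\|^2\le4\Lambda^2\lceil |S|/t\rceil.\tag{3}$$

Every step uses fresh points. Each point needs to be typical for at most $nK^{O(1)}$ vectors, all fixed before it is drawn. Hence all points are typical except with probability $nK^{O(1)}/m\le e^{-20t}$.

**Lists.** A *$\rho$-list* is a set of at most $\lceil e^{2t}\rceil$ points that contains a point within $\rho$ of each center. A sample of that size misses some component with probability at most $e^{t-e^t}$. Otherwise, by (3), it is a $\rho_0$-list with $\rho_0=2\Lambda\lceil n/t\rceil^{1/2}$.

**Algorithm.**

1. Let $\mathcal L$ consist of $\lceil e^{2t}\rceil$ sample points, and set $\rho=\rho_0$.
2. While $\rho\ge\Lambda/\epsilon$, perform the following round.
   - Run $t^2$ independent *trials*, described below, and form the test of Section 5.
   - Draw $\lceil e^{2t}\rceil$ points, called *anchors*, and a batch of $m_1=n\lceil e^{12t}\rceil$ further points.
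   - For each anchor $x$, average the batch points $x'$ for which the test accepts $x-x'$. Replace $\mathcal L$ by these averages, and halve $\rho$.
3. Return $\mathcal L$.

From here through Lemma 4 we study one round that starts from a $\rho$-list. Rescale so that $\rho=\sqrt t$. Then $\Lambda\le\epsilon\sqrt t$. Also $\rho\le\rho_0$ implies $n/t\ge1/(8\epsilon^2)$, so $n/t$ exceeds any constant we need.

**Differences.** The difference of two independent samples is $Y=\nu+Z$, where $\nu=\mu_i-\mu_j$. We call $(i,j)$ its *type*. Each type has probability at least $w^2$, and $Z$ is exchangeable given the type. If both samples are typical, then
$$|v\cdot Z|\le2\Lambda,\qquad \|Z\|^2\le32\epsilon^2n,\qquad \|Z_S\|\le4\Lambda\quad(|S|\le t)\tag{4}$$
for the vectors $v$ and sets $S$ in use. A type is *null* if $\nu=0$. It is a *target* if $\sqrt t/4<\|\nu\|\le3\sqrt t$.

For a coordinate set $B$, let $D_B(y)$ be the maximum of $|v\cdot y|$ over the unit vectors $v$ parallel to some nonzero $(c-c')_B$, with $c,c'\in\mathcal L$. An empty maximum is zero. Some $(c-c')_B$ lies within $2\sqrt t$ of $\nu_B$. So for typical $Y$,
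$$\|\nu_B\|-2\sqrt t-2\Lambda\ \le\ D_B(Y)\ \le\ \|\nu_B\|+2\Lambda.\tag{5}$$

**A trial.** Choose $\xi$ uniformly from $[\frac12,1]$, and let $d=\lfloor n/(4t)\rfloor$. Choose uniformly random disjoint coordinate sets $B_1,\dots,B_t$ of size $d$, called *blocks*, and a further set $A$ of size $td$. Note that $n/5\le td\le n/4$. Let $B_0$ be the set of remaining coordinates, so $|B_0|\ge n/2$.

Let $P=\mathrm{Id}-\mathbf 1\mathbf 1^T/d$ and $\eta=8000/d\le1$. Define
$$\phi_s(y)=P\,(e^{\mathrm i\xi y_j})_{j\in B_s}\in\mathbb C^d,$$
$$Q_s(y)=\phi_s(y)\phi_s(y)^*+\Big((1+\eta)\cos\xi(y_{a_s}-y_{a'_s})-1\Big)P.$$
Here $a_1,a_1',\dots,a_t,a_t'$ are distinct random elements of $A$, chosen afresh for each $y$. For $I\subseteq[t]$, let $\phi_I=\bigotimes_{s\in I}\phi_s$ and $Q_I=\bigotimes_{s\in I}Q_s$.

The trial builds, for every $I\subseteq[t]$, a subspace $W_I\subseteq(\mathbb C^d)^{\otimes I}$ of dimension at most $K$. Let $\Pi_I$ be the orthogonal projection onto $W_I$. Start with $W_\emptyset=\mathbb C$ and $Q_\emptyset=1$. For $s$ larger than every element of $I$, do the following.

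1. Draw $nK^9$ differences $y$, and compute $H(y)=\Pi_IQ_I(y)\Pi_I$.
2. Average the matrices $H(y)\otimes Q_s(y)$. Replace a term by zero if $D_{B_0}(y)>4\sqrt t$ or $\|H(y)\|_F>K^3$.
3. Let $W_{I\cup\{s\}}\subseteq W_I\otimes\mathbb C^d$ be spanned by the eigenvectors of this average with the $K$ largest eigenvalues. Keep the whole space if its dimension is at most $K$.

We store a basis of $W_{I\cup\{s\}}$ in the coordinates of $W_I\otimes\mathbb C^d$. Since $\Pi_{I\cup\{s\}}=\Pi_{I\cup\{s\}}(\Pi_I\otimes\mathrm{Id})$, both $H(y)$ and $\Pi_I\phi_I(y)$ can be computed one block at a time. No matrix of order above $Kd$ is formed, so a trial takes polynomial time.

## 3 The Expected Matrix

In this section we show that the expectation of $Q_I$ is positive semidefinite, has small trace, and contains a contribution from every target. The noise values are shuffled rather than independent, so we begin with a positivity lemma for sampling without replacement. Its proof is an induction on ratios, in the style of the Lovász local lemma.

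**Lemma 1.** *Let $|V|=N$, $0<\theta\le1$ and $\theta N\ge256t$. Let $b(j,l)\in[0,4]$ be symmetric, with $\sum_{j\ne l}b(j,l)\le\theta N^2/10$. For uniformly random distinct $j_1,l_1,\dots,j_r,l_r\in V$, where $r\le t$,*
$$(\theta/4)^r\ \le\ \mathrm E\prod_{q=1}^r\big(\theta-b(j_q,l_q)\big)\ \le\ (3\theta)^r.$$

*Proof.* Let $T_r(U)$ be the sum of the product over all sequences of $2r$ distinct elements of $U\subseteq V$. We prove by induction on $r$ that, whenever $|V\setminus U|+r\le t$,
$$T_r(U)>0,\qquad |T_r(U)-T_r(U-j)|\le\tfrac14T_r(U)\quad\text{for all }j\in U.$$
This holds for $r=0$, since $T_0=1$.

For $r\ge1$, apply the hypothesis to $U$ and to $U-j$. It shows that $T_{r-1}(U-j-l)/T_{r-1}(U)\in[\frac12,2]$. Now
$$T_r(U)=\sum_{j\ne l\in U}\big(\theta-b(j,l)\big)\,T_{r-1}(U-j-l).$$
Since $\frac12|U|(|U|-1)-\frac15N^2\ge\frac14N^2$, this gives
$$\tfrac14\theta N^2\ \le\ T_r(U)/T_{r-1}(U)\ \le\ 2\theta N^2.\tag{6}$$
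The sequences that contain $j$ contribute
$$T_r(U)-T_r(U-j)=2r\sum_{l\in U-j}\big(\theta-b(j,l)\big)\,T_{r-1}(U-j-l).$$
In absolute value this is at most $16tN\,T_{r-1}(U)\le\frac{64t}{\theta N}T_r(U)\le\frac14T_r(U)$. The induction is complete.

Finally, iterate (6) with $U=V$ and divide by the number of sequences, which lies between $(N-2t)^{2r}$ and $N^{2r}$. □

Fix $\xi$ and the coordinate sets. For a given type, write
$$\psi_s=\phi_s(\nu),\qquad \psi_I=\phi_I(\nu),\qquad h(\nu)=\sum_j\min\{\nu_j^2,4\}.$$
Since $P\mathbf 1=0$ and $|e^{\mathrm i\xi x}-1|^2\le\min\{x^2,4\}$, we have
$$\|\psi_s\|^2\le h(\nu_{B_s}),\qquad\sum_s\|\psi_s\|^2\le h(\nu).\tag{7}$$
Let $\mathcal G$ be the event
$$D_{B_0}(Y)\le4\sqrt t,\qquad h(\nu)\le200t,\qquad\|Z\|^2\le32\epsilon^2n,$$
and put $M_I=\mathrm E[\mathbf 1_{\mathcal G}\,Q_I(Y)]$.

**Theorem 1 (Expected Matrix).** *For every $I$, the matrix $M_I$ is positive semidefinite and $\operatorname{tr}M_I\le e^{O(t)}$. For every target, $M_I\succeq e^{-O(t)}\psi_I\psi_I^*$.*

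*Proof.* Let $V=A\cup B_1\cup\dots\cup B_t$. Condition on the type, on $Z_{B_0}$, and on the multiset of values of $Z$ in $V$. This determines whether $\mathcal G$ holds, and it leaves the values in $V$ uniformly shuffled. Suppose that $\mathcal G$ holds.

Put $u_j=e^{\mathrm i\xi y_j}$. Then
$$Q_s(y)=P\big(u_{B_s}u_{B_s}^*-\mathrm{Id}\big)P+\tfrac{1+\eta}2\big(u_{a_s}\bar u_{a'_s}+u_{a'_s}\bar u_{a_s}\big)P.$$
The matrix $u_{B_s}u_{B_s}^*-\mathrm{Id}$ has zero diagonal. So for fixed $a_s,a_s'$, the matrix $Q_I(y)$ is a linear combination of monomials $\prod_{s\in I}u_{j_s}\bar u_{l_s}$, each with exactly $2|I|$ distinct indices in $V$.

At $y=\nu+Z$, such a monomial is its value at $\nu$ times its value at $Z$. The second factor has the same expectation $\alpha$ for every monomial. Averaging over the swaps $j_s\leftrightarrow l_s$ shows that
$$\alpha=\mathrm E\prod_{s\in I}\cos\xi(Z_{j_s}-Z_{l_s}).$$
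Apply Lemma 1 on $V$, with $\theta=1$ and $b(j,l)=1-\cos\xi(Z_j-Z_l)\le Z_j^2+Z_l^2$. The sum of $b$ is at most $2|V|\,\|Z\|^2\le|V|^2/10$. Hence $4^{-t}\le\alpha\le1$.

The conditional expectation of $Q_I(Y)$ is therefore $\alpha$ times the mean of $Q_I(\nu)$ over the choice of the $a_s,a_s'$. Expanding the definition of $Q_s$, with the tensor factors kept in their original order, this is
$$\alpha\sum_{R\subseteq I}\omega_{|R|}\bigotimes_{s\in R}P\ \otimes\bigotimes_{s\in I\setminus R}\psi_s\psi_s^*,\qquad \omega_r=\mathrm E\prod_{q=1}^r\big(\eta-b'(a_q,a_q')\big).\tag{8}$$
Here
$$b'(j,l)=(1+\eta)\big(1-\cos\xi(\nu_j-\nu_l)\big)\le2|e^{\mathrm i\xi\nu_j}-1|^2+2|e^{\mathrm i\xi\nu_l}-1|^2.$$
The sum of $b'$ over pairs in $A$ is at most $4|A|h(\nu)\le800t|A|=\eta|A|^2/10$. Also $0\le b'\le4$ and $\eta|A|=8000t$. So Lemma 1 gives $0<\omega_r\le(3\eta)^r$.

Every term of (8) is thus positive semidefinite. By (7), the trace of (8) is at most $\prod_{s\in I}(3\eta d+\|\psi_s\|^2)\le e^{O(t)}$.

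Finally, a target has probability at least $w^2$, and by (4) and (5) it satisfies $\mathcal G$ whenever it is typical. Its term with $R=\emptyset$ gives $M_I\succeq\frac12w^24^{-t}\psi_I\psi_I^*$. □

## 4 The Likely Subspaces

We now show that the computed subspace $W_I$ nearly contains $\psi_I$ for every target. The first step is a concentration lemma.

*Block conditioning* will mean conditioning on the type, on $Z$ outside the blocks, and on the multiset of values of $Z$ in each block. Under it, the vectors $\phi_s=\phi_s(Y)$ are independent. Put
$$\tau_s=\|Z_{B_s}\|^2/d,\qquad G_s=\phi_s\phi_s^*+3\,\mathrm{Id},\qquad G_I=\bigotimes_{s\in I}G_s.$$

**Lemma 2 (Concentration).** *Under block conditioning:*

1. $\mathrm E[(\phi_s-\psi_s)(\phi_s-\psi_s)^*]\preceq\tau_s(\psi_s\psi_s^*+2\,\mathrm{Id})$.
2. *If $h(\nu)\le200t$, then $\mathrm E[(v^*G_Iv)^2]\le e^{O(t)}$ for every unit vector $v$.*

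*Proof.* Let $\zeta$ be the average of $e^{\mathrm i\xi Z_j}$ over $j\in B_s$. Let $\beta$ be the average of $\cos\xi(Z_j-Z_l)$ over distinct $j,l\in B_s$. Then
$$\mathrm E\phi_s=\zeta\psi_s,\qquad\mathrm E[\phi_s\phi_s^*]=\beta\psi_s\psi_s^*+(1-\beta)P.$$
So the matrix in part 1 equals $(\beta-2\operatorname{Re}\zeta+1)\psi_s\psi_s^*+(1-\beta)P$. We have $\beta\le\frac1d+\frac{d-1}d\beta=|\zeta|^2$, as well as $|\zeta-1|^2\le\tau_s$ and $1-\beta\le2\tau_s$. Part 1 follows.

For a unit vector $x\in\mathbb C^d$, we can write $x^*\phi_s=\sum_{j\in B_s}p_je^{\mathrm i\xi Z_j}$ with $\|p\|\le1$. Reveal the $Z_j$ in decreasing order of $|p_j|$. Two outcomes at position $j$ can be coupled by a swap with a later position, which changes the sum by at most $4|p_j|$. Azuma's inequality then bounds the $L_4$ norm of $x^*\phi_s$ by $\|\psi_s\|+O(1)$.

Let $\chi_s=\phi_s+\sqrt3\,g_s$, where the $g_s$ are independent standard Gaussian vectors. Then $\|x^*\chi_s\|_{L_4}\le\lambda_s$ for all unit $x$, where $\lambda_s=\|\psi_s\|+O(1)$. These bounds multiply under tensor products. To see this, write $v=\sum_jv_j\otimes e_j$ and $\chi_I=\chi'\otimes\chi_s$. Integrating over $\chi_s$ first gives
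$$\|v^*\chi_I\|_{L_4}^2\le\lambda_s^2\Big\|\sum_j|v_j^*\chi'|^2\Big\|_{L_2}\le\lambda_s^2\sum_j\|v_j^*\chi'\|_{L_4}^2.$$
By induction and (7), $\|v^*\chi_I\|_{L_4}\le\prod_{s\in I}\lambda_s\le e^{O(t)}$. Since $v^*G_Iv=\mathrm E_g|v^*\chi_I|^2$, part 2 follows from Jensen's inequality. □

**Theorem 2 (Likely Subspaces).** *With probability at least $1-3e^{-t}$, a trial satisfies*
$$\|\psi_I-\Pi_I\psi_I\|\le e^{O(t)}/\sqrt K$$
*for every target and every $I\subseteq[t]$.*

*Proof.* Consider a type with $h(\nu)>200t$. Over the choice of $B_0$, the quantity $h(\nu_{B_0})/4$ is a sum of numbers in $[0,1]$ sampled without replacement, and its mean exceeds $25t$. By the Chernoff bound, $h(\nu_{B_0})>50t$ except with probability $e^{-3t}$. So, except with probability $e^{-t}$, every such type has $\|\nu_{B_0}\|>7\sqrt t$.

In that case, by (4) and (5), a typical $Y$ satisfies $D_{B_0}(Y)\le4\sqrt t$ exactly when $\mathcal G$ holds. We may therefore analyze the average $\widetilde M$ of independent copies of
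$$T=\mathbf 1_{\mathcal G}\,\mathbf 1_{\{\|H\|_F\le K^3\}}\,H\otimes Q_s.$$
Condition on $W_I$. Let $I'=I\cup\{s\}$, and let $M'$ be the compression of $M_{I'}$ to $W_I\otimes\mathbb C^d$.

The matrix absolute value of $Q_s$ is at most $G_s$, so that of $Q_I$ is at most $G_I$. Hence
$$|v^*Q_Iv'|^2\le(v^*G_Iv)(v'^*G_Iv').$$
Lemma 2 now gives $\mathrm E[\mathbf 1_{\mathcal G}\|H\|_F^2]\le K^2e^{O(t)}$. The event that $\mathcal G$ holds and $\|H\|_F>K^3$ thus has probability at most $e^{O(t)}K^{-4}$. By Cauchy–Schwarz and Lemma 2 applied to $I'$,
$$\|\mathrm ET-M'\|\le e^{O(t)}K^{-2}\le1/K.$$

Next, $\|T\|\le K^3(d+3)$ and $T^2\preceq K^6(d+3)\,\mathbf 1_{\mathcal G}\,\mathrm{Id}\otimes G_s$. So $\|\mathrm ET^2\|\le K^6d\,e^{O(t)}$. With $nK^9$ terms, the matrix Bernstein inequality [21] gives
$$\Pr\big(\|\widetilde M-\mathrm ET\|>1/K\big)\le2Kd\exp\big(-Ke^{-O(t)}\big)\le e^{-2t},$$
where we used $\ln d\le e^t$. Thus $\|\widetilde M-M'\|\le2/K$ at every step of the trial, except with probability $2^te^{-2t}\le e^{-t}$.

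Let $v\in W_I\otimes\mathbb C^d$ be a unit vector orthogonal to $W_{I'}$. By Theorem 1 and Weyl's inequality,
$$v^*M_{I'}v\le\frac{\operatorname{tr}M'+4}K\le\frac{e^{O(t)}}K.$$
Theorem 1 then gives $|v^*\psi_{I'}|^2\le e^{O(t)}/K$ for every target. Consequently
$$\|\psi_{I'}-\Pi_{I'}\psi_{I'}\|\le\|\psi_s\|\,\|\psi_I-\Pi_I\psi_I\|+e^{O(t)}/\sqrt K.$$
For a target, (7) implies
$$\prod_s\max\{1,\|\psi_s\|\}\le e^{9t/2}.\tag{9}$$
Iterating at most $t$ times proves the theorem. □

## 5 After Projecting to the Subspaces

If a target $\nu$ is spread over many coordinates, it makes $\Pi_I\phi_I(Y)$ long. If it is carried by a few coordinates, the bounded features understate its length. In that case we use $W_I$ to find those coordinates and then examine them directly. The next lemma makes this alternative precise.

**Lemma 3.** *There is an absolute constant $0<\gamma<1$ with the following property. Let $r=\lceil\gamma t\rceil$, and let $\nu$ be a target with $|\mathbf 1\cdot\nu|\le\sqrt{nt}/20$. With probability at least $\gamma$ over $\xi$ and the blocks, one of the following holds.*

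1. *At least $3r$ blocks have $\|\psi_s\|\ge\gamma$.*
2. *There is a set $S=\{j_s:s\in I\}$, with $j_s\in B_s$, such that $\|\nu_S\|\ge\gamma\sqrt t$ and $|(\psi_s)_{j_s}|\ge\frac18$ for all $s\in I$.*

*Proof.* Let $J=\{j:|\nu_j|>1\}$, so that $|J|\le9t$. Let $L$ be the complement of $J$.

Suppose first that $\|\nu_J\|^2\le t/32$. Then $\|\nu_L\|^2\ge t/32$, $|L|\ge n/2$, and $|\sum_{j\in L}\nu_j|\le\sqrt{nt}/20+9t\le\sqrt{nt}/12$. Therefore
$$\sum_{j,l\in L}(\nu_j-\nu_l)^2=2|L|\,\|\nu_L\|^2-2\Big(\sum_{j\in L}\nu_j\Big)^2\ge\frac{nt}{32}-\frac{nt}{72}.$$
For $j,l\in L$ we have $1-\cos\xi(\nu_j-\nu_l)\ge(\nu_j-\nu_l)^2/12$. Also
$$\|\psi_s\|^2=\frac1d\sum_{j,l\in B_s}\big(1-\cos\xi(\nu_j-\nu_l)\big).$$
It follows that $\mathrm E\|\psi_s\|^2=\Omega(dt/n)=\Omega(1)$. By (7), $\mathrm E\|\psi_s\|^4\le36td/n+(9td/n)^2=O(1)$.

The Paley–Zygmund inequality gives $\Pr(\|\psi_s\|\ge c)\ge c$ for an absolute $c>0$. The fraction of blocks with $\|\psi_s\|\ge c$ is then at least $c/2$ with probability at least $c/2$. This is the first alternative.

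Suppose now that $\|\nu_J\|^2>t/32$. Let $S$ consist of those $j\in J$ for which

- $|e^{\mathrm i\xi\nu_j}-1|\ge\frac14$,
- $j$ lies in a block $B_s$ that contains no other element of $J$, and
- $h(\nu_{B_s})\le d/64$ for that block.

The last condition puts the average of $e^{\mathrm i\xi\nu_l}$ over $B_s$ within $\frac18$ of $1$. Hence $|(\psi_s)_j|\ge\frac18$ for $j\in S$.

Fix $j\in J$. The first condition has probability at least $\frac12$, since $\xi|\nu_j|$ is uniform on an interval $[a,2a]$ with $a>\frac12$. Independently, $j$ lies in some block with probability at least $\frac15$. Given this, the block avoids the rest of $J$ with probability at least $(1-18t/n)^d\ge e^{-5}$. Also given that $j\in B_s$, the mean of $h(\nu_{B_s})$ is at most $7$, so the last condition fails with probability at most $448/d\le e^{-6}$.

Thus $\mathrm E\|\nu_S\|^2\ge c\|\nu_J\|^2$ for an absolute $c>0$. So $\|\nu_S\|^2\ge\frac c2\|\nu_J\|^2$ with probability at least $c/2$. □

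For $S=\{j_s:s\in I\}$ with $j_s\in B_s$, let $e_S=\bigotimes_{s\in I}e_{j_s}$. Call $S$ *marked* if $\|\Pi_Ie_S\|\ge e^{-7t}$. Since $\sum_S\|\Pi_Ie_S\|^2\le K$, each $I$ has at most $Ke^{14t}$ marked sets. Deleting the element in the last block leaves a marked set marked. So all marked sets can be listed in polynomial time, by extending them one coordinate at a time.

**Test.** Reject $y$ if any of the following holds, and accept it otherwise.

(a) $D_{[n]}(y)>2\Lambda$, or $|\mathbf 1\cdot y|>2\Lambda\sqrt n$.

(b) In some trial, $\|\Pi_I\phi_I(y)\|\ge\frac12(\gamma/2)^r$ for some $I$ of size $r$.

(c) In some trial, $\|y_S\|>4\Lambda$ for some marked set $S$.

**Theorem 3.** *With probability at least $1-e^{-4t}$ over the trials, the test has the following properties. A fresh difference of any null type is rejected with probability at most $e^{-10t}$. A fresh difference of any target type is accepted with probability at most $e^{-10t}$. A typical difference with $\|\nu\|>3\sqrt t$ is always rejected.*

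*Proof.* The last claim follows from (5) and rule (a). For the other two we use block conditioning. Apart from an event of probability $e^{-20t}$, the bound $\|Z\|^2\le32\epsilon^2n$ holds. It is determined by the conditioning, and it implies $\sum_s\tau_s\le160\epsilon^2t$.

*Null types.* By (4), rules (a) and (c) do not reject a typical difference. Here $\psi_s=0$. For $|I|=r$, Lemma 2, independence and the AM–GM inequality give
$$\mathrm E\|\Pi_I\phi_I\|^2\le K\prod_{s\in I}2\tau_s\le K(320\epsilon^2/\gamma)^r.$$
So rule (b) rejects with probability at most $4t^22^tK(1280\epsilon^2/\gamma^3)^r$. Since $r\ge\gamma t$, this is at most $e^{-11t}$ when $\epsilon$ is small enough.

*Targets.* If $|\mathbf 1\cdot\nu|>\sqrt{nt}/20$, then rule (a) rejects every typical difference. For any other target, call a trial *successful* if the conclusions of both Lemma 3 and Theorem 2 hold. This has probability at least $\gamma/2$. Hence each such target has a successful trial, except with probability $e^{2t}(1-\gamma/2)^{t^2}\le e^{-4t}$. Fix a target and a successful trial for it.

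In the second alternative of Lemma 3, we have $|e_S^*\psi_I|\ge8^{-t}$. For large $C_0$, Theorem 2 gives $|e_S^*\Pi_I\psi_I|\ge\frac128^{-t}$. By (9),
$$\|\Pi_Ie_S\|\ge\tfrac128^{-t}e^{-9t/2}\ge e^{-7t},$$
so $S$ is marked. A typical $Y$ has $\|Y_S\|\ge\gamma\sqrt t-4\Lambda>4\Lambda$, and rule (c) rejects it.

In the first alternative, at most $r$ blocks have $\tau_s>160\epsilon^2/\gamma$. So we can select $2r$ blocks with $\|\psi_s\|\ge\gamma$ and $\tau_s\le160\epsilon^2/\gamma$. Let $\hat\psi_s=\psi_s/\|\psi_s\|$, and call a selected block *good* if $|\hat\psi_s^*\phi_s|\ge\gamma/2$. By Lemma 2 and Chebyshev's inequality, the selected blocks fail to be good independently, each with probability at most $p=O(\epsilon^2/\gamma^3)$. At least $r$ of them are good, except with probability $(4p)^r\le e^{-11t}$.

For a set $I$ of $r$ selected blocks, let $f_I=(\mathrm{Id}-\Pi_I)\hat\psi_I$. Theorem 2 gives $\|f_I\|\le\gamma^{-t}e^{O(t)}/\sqrt K$. Since $\phi_I\phi_I^*\preceq G_I$, Lemma 2 gives $\mathrm E|f_I^*\phi_I|^2\le e^{O(t)}/K$. For large $C_0$, therefore, $|f_I^*\phi_I|\le\frac12(\gamma/2)^r$ for all these $I$, except with probability $e^{-11t}$. If $I$ consists of good blocks, then
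$$\|\Pi_I\phi_I\|\ge|\hat\psi_I^*\phi_I|-|f_I^*\phi_I|\ge\tfrac12(\gamma/2)^r,$$
and rule (b) rejects. □

### 5.1 From the test to a better list

**Lemma 4.** *A round turns a $\rho$-list into a $\rho/2$-list with probability at least $1-e^{-3t}$.*

*Proof.* Assume that the test satisfies Theorem 3 and that all points are typical. Except with probability $e^{-5t}$, the following hold.

- Every component has an anchor.
- Every component has at least $\frac34wm_1$ batch points.
- For every anchor, at most $e^{-2t}m_1$ batch points give a rejected null difference or an accepted target difference.

The second statement is a Chernoff bound. The third follows from Markov's inequality and a union bound over the anchors.

So each anchor accepts at least $wm_1/2$ points. All their centers are within $3\rho$ of its own center, and all but a $2e^{-t}$ fraction are within $\rho/4$. The average of these centers is therefore within $\rho/4+6e^{-t}\rho$ of the anchor's center.

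It remains to bound the average noise of the accepted points. We do so for all large subsets of the batch at once. Let $Z^{(q)}$ be the noise of the $q$th batch point, replaced by zero if its norm exceeds $2\Lambda\sqrt n$. By (3), this changes no typical point. Put
$$\Delta=\sup_{\|v\|=1}\frac1{m_1}\sum_q\big(v\cdot Z^{(q)}-\Lambda\big)_+.$$
For fixed $v$, each term has mean at most $2\Lambda\sqrt n/m^2$. Symmetrization and the contraction principle give
$$\mathrm E\Delta\le\frac{2\Lambda\sqrt n}{m^2}+\frac{4\Lambda\sqrt n}{\sqrt{m_1}}\le5\Lambda e^{-6t}.$$
So $\Delta\le w\Lambda/2$ except with probability $10e^{-5t}$. In that case any $wm_1/2$ or more batch points have average noise of norm at most $\Lambda+2\Delta/w\le2\Lambda$.

The total error is at most $\rho/4+6e^{-t}\rho+2\Lambda\le\rho/2$. □

### 5.2 Classifying the sample

There are at most $\log_2n$ rounds, and each uses $nK^{O(1)}$ points. This gives the following.

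**Corollary 1.** *With probability at least $1-e^{-2t}$, the algorithm returns a $(\Lambda/\epsilon)$-list, using $nK^{O(1)}$ points. For a fresh typical point $x$, the nearest list point $\hat\mu(x)$ is then within $C_1\Lambda$ of the center of $x$, where $C_1=1/\epsilon+2$.*

*Proof.* Only the second statement needs an argument. Let $x=\mu+Z$ and $c=\hat\mu(x)$, and let $c'$ be the list point nearest to $\mu$. From $\|x-c\|\le\|x-c'\|$ we get
$$\|\mu-c\|^2-\|\mu-c'\|^2\le2Z\cdot(c-c')\le2\Lambda\big(\|\mu-c\|+\|\mu-c'\|\big).$$
Hence $\|\mu-c\|\le\|\mu-c'\|+2\Lambda$. □

**Theorem 4.** *There are absolute constants $C$ and $C_1$ such that the following holds. Let each $F_i$ be exchangeable about $\mu_i$, with width at most $\Lambda$ and weight at least $w$, and let $m$ satisfy (1). Given $\Lambda>0$, $w$, $\delta$ and $m$ samples, an algorithm running in time polynomial in $m$ assigns a vector to each sample. With probability at least $1-\delta$, every sample from $F_i$ is assigned a vector within $C_1\Lambda$ of $\mu_i$, for every $i$.*

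*In particular, if $\|\mu_i-\mu_j\|>4C_1\Lambda$ for all $i\ne j$, the whole sample is classified correctly.*

*Proof.* Compute a list from each half of the sample, and apply it to the points of the other half. By Corollary 1, the failure probability is at most $3e^{-2t}\le\delta$. To classify, put two points together when their vectors are within $2C_1\Lambda$ of each other. □

### 5.3 Unknown and unequal variances

To obtain the pairwise condition (2), we remove the components one at a time, starting with the widest, as in [22]. We use three known facts about a logconcave random vector $Z$ with mean zero and covariance $\sigma^2\,\mathrm{Id}$.

- **(F1)** For $p\ge1$, $(\mathrm E\|Z\|^p)^{1/p}=O\big(\sigma\sqrt n+\sup_{\|v\|=1}(\mathrm E|v\cdot Z|^p)^{1/p}\big)$. This is Paouris' inequality in the form of [2].
- **(F2)** The density of $Z$ is at most $(O(1)/\sigma)^n$. This is the slicing theorem [15].
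- **(F3)** For any $x$, the function $T(R)=\Pr(\|Z-x\|>R)$ satisfies $T(aR)\le T(R)^{(a+1)/2}$ for $a\ge1$ [18].

**Theorem 5.** *Let each $F_i$ be logconcave and exchangeable about its mean $\mu_i$, with covariance $\sigma_i^2\,\mathrm{Id}$, $\sigma_i>0$, and weight at least $w$. Let $m$ satisfy (1), and put $p=\ln m$. Let $\kappa\ge\sqrt{\ln m}$ be such that*
$$\big(\mathrm E_{F_i}|v\cdot(X-\mu_i)|^p\big)^{1/p}\le\kappa\sigma_i$$
*for all $i$ and all unit vectors $v$. Suppose that*
$$\|\mu_i-\mu_j\|\ge C\kappa\max\{\sigma_i,\sigma_j\}\quad\text{for all }i\ne j.$$
*Then, given only $\kappa,w,\delta$ and the $m$ samples, a polynomial-time algorithm classifies the whole sample correctly with probability at least $1-\delta$.*

One can take $\kappa=O(\sqrt{\ln m})$ for Gaussians, cubes and balls, and $\kappa=O(\ln m)$ for all logconcave components.

*Proof.* By Markov's inequality, $F_i$ has width at most $e^2\kappa\sigma_i$. By (F1), except with probability $1/m$, every sample from $F_i$ lies within $R_i=O(\sigma_i(\sqrt n+\kappa))$ of $\mu_i$, for every $i$.

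*Case 1: $n>\kappa^2$.* By (F2), for a small absolute $c$, every ball of radius $c\sigma_i\sqrt n$ has $F_i$-mass at most $e^{-3n}\le m^{-3}$. So, except with probability $1/m$, no point from $F_i$ has another sample within that distance. In any batch with at least two points from $F_i$, the nearest-neighbor distance of each such point is therefore $\Theta(\sigma_i\sqrt n)$.

Split a third of the sample into batches of size $\lfloor wm/20\rfloor$. With high probability, each batch has at least $w^2m/50$ points from every component. Each stage uses three fresh batches and produces a rule that claims one component. It first deletes from its batches the points claimed by earlier rules, and stops if nothing remains. Otherwise it proceeds as follows.

1. The largest nearest-neighbor distance in the first batch determines the largest remaining $\sigma_i$ up to a constant factor. Use it to choose $\Lambda=\Theta(\kappa\max_i\sigma_i)$ bounding all the remaining widths.
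2. Run the algorithm on the second batch, obtaining the map $\hat\mu$ of Corollary 1.
3. Let $x^*$ have the largest nearest-neighbor distance in the third batch. The new rule claims $x$ if $\|\hat\mu(x)-\hat\mu(x^*)\|\le2C_1\Lambda$.

Given the earlier batches, the points of the second batch that come from the remaining components are independent samples from a mixture with weights at least $w$. So Corollary 1 applies.

The component $F_a$ of $x^*$ has $\sigma_a=\Omega(\max_i\sigma_i)$, and hence $\Lambda=O(\kappa\sigma_a)$. For large $C$, every other center is more than $4C_1\Lambda$ from $\mu_a$. Among fresh typical points of the remaining components, the rule therefore claims exactly those from $F_a$.

After $k$ stages, the rules, applied in order, classify the other two thirds of the sample. Do this for each third. Every pair of points lies outside some third, so we learn for every pair whether it comes from one component. The total failure probability is $O(e^{-t})\le\delta$.

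*Case 2: $n\le\kappa^2$.* Now $R_i=O(\kappa\sigma_i)$, and distances suffice. For a sample point $x$, call a radius $R$ *isolating* if the ball $B(x,R)$ contains at least $wm/2$ samples and $B(x,11R)$ contains no others. We group $x$ with the points in its smallest isolating ball.

Suppose that $x$ comes from $F_i$. With high probability $F_i$ has at least $wm/2$ samples, and then $2R_i$ is isolating, by the separation. So the smallest isolating ball $B(x,R)$ contains only points of $F_i$. We show that it contains all of them.

Condition on the labels and on $x$, and let $T(R)=\Pr_{F_i}(\|X-x\|>R)$. For the other points $x'$ from $F_i$, the values $T(\|x'-x\|)$ are independent and uniform on $[0,1]$. With probability $1-O(1/m)$, the following hold for all $x$ simultaneously.

- Every value exceeds $m^{-3}$.
- Every open subinterval of length $m^{-2/3}$ contains a value.
- Fewer than $wm/3$ values are at least $1-w/4$.

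The third statement gives $T(R)<1-w/4$. By (F3), $T(11R)\le T(R)^6$. If $T(R)\ge m^{-1/2}$, then
$$T(R)-T(11R)\ge T(R)\big(1-T(R)\big)\ge\tfrac w4m^{-1/2}\ge m^{-2/3}.$$
Some sample would then lie between the two balls, which is a contradiction. So $T(11R)\le m^{-3}$. By the first statement, every point of $F_i$ lies in $B(x,11R)$, and hence in $B(x,R)$. □

## 6 Remarks

Suppose the coordinates fall into $b$ known classes, and the noise is invariant only under permutations within each class. Applying Theorem 4 to each class, with $\delta/b$ in place of $\delta$, gives accuracy $C_1\Lambda\sqrt b$.

A bound on the width alone is unlikely to suffice. For Gaussians with an unknown bounded covariance and separation $k^\beta$, statistical query algorithms need complexity $n^{\Omega(1/\beta)}$ [9].

The pairwise separation condition of Theorem 5 needs some assumption such as logconcavity. Consider four equal atoms at $0,1,M,M+1$ on the line, with $k=3$ and $M$ large. Either close pair could form a single component.

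We have not optimized the exponent in (1), and it is large. The algorithm also uses one known coordinate system for all components. We do not know whether cubes with unknown, different orientations can be classified at separation (2) in polynomial time.
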